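# The Capacity of Inner-Product Decoding for Multi-Bit Watermarking of Gaussian Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multi-bit image watermarks are read through inner products with stored templates. Classical capacity theorems place no restriction on the decoder, so they do not say how many bits such a reader supports. We determine this number for Gaussian images under additive Gaussian noise with commuting covariances. Suppose the image variances $Q_i$ and noise variances $N_i$ are bounded, the $N_i$ are bounded away from zero, and the squared-error budget $\Delta\ge1$ is at most proportional to the dimension. Then the largest payload in nats is

$$\max\Big\{\sum_i r_i:\ r_i\ge0,\ \sum_i\big[N_i(e^{2r_i}-1)+Q_i(1-e^{-2r_i})\big]\le\Delta\Big\}+O(\sqrt\Delta).$$

An affine embedder attains this value. The matching upper bound covers every embedder and every decoder with convex decision regions, and it follows from a new sharp Gaussian inequality for convex functions. For non-commuting covariances, we find the minimum distortion per bit for images made of independent, identically distributed patches. For white images and noise, we also find the smallest dictionary exponent that attains Costa's unrestricted capacity when the decoder must identify the embedded entry.

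*Keywords:* Multi-bit Watermarking, Spread Spectrum, Dirty Paper Coding, Gaussian Inequalities

## 1 Introduction

Tracing an image to its source requires a watermark that carries many bits, changes the image little, and survives distortion. Reading the watermark through inner products is attractive because it is fast and statistically tractable. The approach goes back to spread-spectrum watermarking (Cox et al. 1997). Luo and Ding (2026) recently showed that their method ADD, which adds a fixed learned watermark and decodes by inner products, can outperform neural methods. Their theory describes the watermark that ADD learns. It leaves open how much more the same kind of reader could recover from a better embedder.

Existing theory does not settle this question. Costa (1983) showed that a Gaussian image known to the embedder costs no capacity when the decoder is unrestricted. This result underlies quantization methods and the theory of information hiding (Chen and Wornell 2001; Cohen and Lapidoth 2002; Moulin and O'Sullivan 2003). It uses exponentially many templates for each message. The literature accordingly separates *informed coding*, which selects a template after seeing the image, from *informed embedding*, which moves the image into one fixed decision region (Cox et al. 1999; Miller et al. 2004). The standard informed embedder is improved spread spectrum, which subtracts part of the image linearly (Malvar and Florêncio 2003).

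Merhav and Sabbag (2008) optimized embedders for restricted detectors in the zero-bit problem and found the optimum to be nonlinear. Mismatched decoding gives achievable rates for a prescribed decoding metric (Merhav et al. 1994; Feldman and Somekh-Baruch 2016). Recent work learns nonlinear dirty-paper embedders (Özyılkan et al. 2025) and measures the capacity of channels induced by trained networks (Gesny and Giboulot 2026). We know of no earlier tight upper bound for multi-bit informed embedding that covers all embedders and all templates.

We prove such a bound in the Gaussian model with commuting covariances. In a direction with image variance $Q$ and noise variance $N$, carrying $r$ nats costs squared error

$$e(r;Q,N):=N(e^{2r}-1)+Q(1-e^{-2r}).\tag{1}$$

The first term is Costa's cost. The second is the price of reading by inner products, and no embedder can reduce it. In the image model of Luo and Ding with white noise and small payloads, it follows that an image-independent additive watermark is first-order optimal exactly when the image variance off the image subspace is at most the noise variance.

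The proof uses only one property of inner-product decoders: their decision regions are convex. We show that a convex set which the embedder can reach must have large measure under a fixed Gaussian law, so only a limited number of such sets can be disjoint. To show this, we couple the image and the noise to the Föllmer process associated with the set.

That process and its use in functional inequalities are due to Föllmer (1985), Borell (2000) and Lehec (2013); see Courtade et al. (2024) for other Brownian couplings. Our passage from sets to functions follows Liu et al. (2020). The optimal schemes are known constructions. Our contribution is the inequalities and the upper bounds that prove these schemes optimal.

Section 2 formulates the problem and Section 3 describes the optimal scheme. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. All proofs are in the supplementary material.

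## 2 Problem Formulation of Watermarking with Convex Cells

Let $X\sim\mathcal N(0,\Sigma)$ be an image in $\mathbb R^D$, and let $m$ be uniform on $\{\pm1\}^K$. An *embedder* is any measurable map $W$ with

$$\|W(x,m)-x\|^2\le\Delta\quad\text{for all }x,m,$$

where $\Delta>0$. This is a guaranteed PSNR. The verifier observes $Y=W(X,m)+Z$, where $Z\sim\mathcal N(0,\Lambda)$, $\Lambda\succ0$, and $X,m,Z$ are independent.

An *$L$-cell decoder* is a family of disjoint convex Borel sets, called cells. Each cell is labelled by a message, and each message labels at most $L$ cells. The decoder returns the label of the cell containing $Y$, and reports "not watermarked" if there is none. For $L=1$ we call it a *convex decoder*.

**Example 1 (ADD).** Let $\Gamma_k=\langle w_k,y\rangle$. ADD detects a watermark and returns $m$ when $\operatorname{sign}\Gamma_k=m_k$ for all $k$ and $\sum_km_k\Gamma_k$ exceeds a threshold. This region is an intersection of half-spaces.

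**Example 2 (Dictionary decoding).** Any rule $\arg\max_m\{\langle t_m,y\rangle-b_m\}$ with ties broken in a fixed order is a convex decoder, with or without a detection threshold. Giving each message $L$ templates yields an $L$-cell decoder.

**Example 3 (Small networks).** A network with $H$ ReLU units followed by signs or an argmax is a $2^H$-cell decoder. Each activation pattern defines a convex set on which the network is affine.

For $\delta\in(0,1)$, let $K^\star(\Delta,L,\delta)$ be the largest $K$ for which some embedder and $L$-cell decoder recover $m$ with probability at least $\delta$. A random key does not increase $K^\star$, since we may condition on it.

The model includes any known invertible linear distortion. If $Y=AW+Z_0$, applying $A^{-1}$ preserves convexity and gives $\Lambda=A^{-1}\operatorname{Cov}(Z_0)A^{-\top}$.

Logarithms are natural, and $G\sim\mathcal N(0,\mathbf I_D)$. We write $Q_{\max}$ for the largest eigenvalue of $\Sigma$ and $N_{\min}$ for the smallest eigenvalue of $\Lambda$.

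## 3 Shrink, Add, Dot, Decode

The following scheme is improved spread spectrum with a Gaussian dictionary. Suppose $\Sigma=\operatorname{diag}(Q_i)$ and $\Lambda=\operatorname{diag}(N_i)$. Given rates $r_i\ge0$, put

$$a_i=e^{-2r_i},\qquad V_i=a_i^2Q_i+N_i,\qquad p_i=V_i(e^{2r_i}-1).$$

Draw and store independent entries $w_m\sim\mathcal N(0,(1-\zeta)\operatorname{diag}(p_i))$, where $\zeta$ is a small safety margin.

**Algorithm 1 (Embedding).** Return $\tilde x$ with $\tilde x_i=a_ix_i+w_{m,i}$. If this exceeds the budget, return $x$.

**Algorithm 2 (Decoding).** With $t_{m,i}=w_{m,i}/V_i$, return $\arg\max_m\{\langle t_m,y\rangle-\frac12\langle t_m,w_m\rangle\}$.

At $\zeta=0$, coordinate $i$ carries $\frac12\log(1+p_i/V_i)=r_i$ nats. Its expected squared change is $(1-a_i)^2Q_i+p_i=e(r_i;Q_i,N_i)$.

## 4 Theoretical Analysis

### 4.1 Capacity of convex decoders

**Assumption 1.** In some orthonormal basis, $\Sigma=\operatorname{diag}(Q_i)$ and $\Lambda=\operatorname{diag}(N_i)$.

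This holds for every image covariance under white noise. It also holds for a circulant image covariance under an invertible circulant blur followed by white noise.

**Assumption 2.** For a constant $b$, all of $Q_i$, $N_i$, $1/N_i$ are at most $b$, and $1\le\Delta\le bD$.

Define

$$C(\Delta):=\max\Big\{\sum_ir_i:\ r_i\ge0,\ \sum_ie(r_i;Q_i,N_i)\le\Delta\Big\}.$$

**Theorem 1 (Capacity).** *Under Assumptions 1 and 2, for every $L\ge1$,*

$$\big|K^\star(\Delta,L,\delta)\log2-C(\Delta)\big|\ \lesssim\ \sqrt{\Delta\log(2L)}+\log(2L),$$

*and $C(\Delta)\asymp\Delta$ for large $\Delta$. The constants depend only on $b$ and $\delta$. Algorithms 1 and 2 attain $C(\Delta)-O(\sqrt\Delta)$ nats with $L=1$.*

Thus an affine embedder is optimal to first order, and allowing $e^{o(\Delta)}$ cells per message gives no first-order gain. In particular, a decoder with $o(\Delta)$ ReLU units gives none.

**Remark 1 (White images).** Let $Q_i=Q$, $N_i=N$ and $\Delta=DP$. The function $e(\cdot;Q,N)$ is convex exactly when $Q\le N$. In that case equal rates are optimal, and

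$$C(DP)=\frac D2\log\frac{P+N-Q+\sqrt{(P+N-Q)^2+4NQ}}{2N}.$$

When $Q>N$, the cost is concave near zero, and a small budget is better spent on a fraction of the coordinates.

**Remark 2 (Other images and distortions).** The upper bound on $K^\star$ remains valid for images $X_0+X$, where $X_0$ is independent of $X$ and has any law, for example one supported on a curved manifold. To see this, condition on $X_0$ and translate the cells. The bound also applies to schemes that must survive every member of a family of distortions containing the given noise.

**Remark 3 (Bit accuracy).** Let $\Delta\to\infty$ and $\log L=o(\Delta)$. The bound $K\log2\le(1+o(1))C(\Delta)$ holds even if we only require the expected bit accuracy to tend to one. The proof is in Section C.

**Practical implication for ADD.** Define

$$\kappa_0(Q,N):=\inf_{r>0}\frac{e(r;Q,N)}{2r}.$$

Luo and Ding model an image as a component in a $d$-dimensional subspace $\mathcal U$ plus $\mathcal N(0,\sigma_\epsilon^2\mathbf I)$. Take $\Lambda=N\mathbf I$, fix $\sigma_\epsilon$ and $N$, and let $1\ll\Delta\ll D-d$. Remark 2 and Theorem 1 applied to $\mathcal U^\perp$ give

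$$K^\star(\Delta,1,\delta)\log2=(1+o(1))\frac{\Delta}{2\kappa_0(\sigma_\epsilon^2,N)}.$$

So watermarking orthogonally to $\mathcal U$ is first-order optimal among all embedders.

By Shannon's formula, the best image-independent additive watermark carries $(1+o(1))\Delta/(2(\sigma_\epsilon^2+N))$ nats. Moreover, $\kappa_0(Q,N)=Q+N$ if and only if $N(e^x-1-x)\ge Q(e^{-x}-1+x)$ for all $x>0$, that is, if and only if $Q\le N$. Purely additive embedding is therefore first-order optimal exactly when $\sigma_\epsilon^2\le N$.

### 4.2 The Gaussian inequality behind the upper bound

For $\kappa>0$ and a convex function $\varphi:\mathbb R^D\to[0,\infty)$, define

$$\psi(x):=\min_u\Big\{\mathbb E\,\varphi(u+Z)+\frac{\|u-x\|^2}{2\kappa}\Big\}.\tag{2}$$

This is the least cost of an embedder that sees $x$ but not $Z$. Also define

$$c(\kappa;Q,N):=\max_{r\ge0}\Big\{r-\frac{e(r;Q,N)}{2\kappa}\Big\},\qquad \bar C(\Delta):=\inf_{\kappa>0}\Big\{\frac\Delta{2\kappa}+\sum_ic(\kappa;Q_i,N_i)\Big\}.$$

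**Theorem 2 (Sharp inequality for convex functions).** *Under Assumption 1, every convex $\varphi:\mathbb R^D\to[0,\infty)$ satisfies*

$$-\log\mathbb E\,e^{-\varphi(\sqrt\kappa G)}\ \le\ \mathbb E\,\psi(X)+\sum_ic(\kappa;Q_i,N_i).\tag{3}$$

*Equality holds for $\varphi(y)=\sum_i(e^{2r_i}-1)y_i^2/(2\kappa)$, where $r_i$ attains $c(\kappa;Q_i,N_i)$.*

Call a set $R$ *$\delta$-reachable* if $\mathbb P(u(X)+Z\in R)\ge\delta$ for some measurable $u$ with $\|u(x)-x\|^2\le\Delta$ for all $x$.

**Theorem 3 (Packing bound).** *Under Assumption 1, if there are $n$ disjoint $\delta$-reachable convex sets, then*

$$\sqrt{\log n}\ \le\ \sqrt{\bar C(\Delta)}+\Big(1+\sqrt{Q_{\max}/N_{\min}}\Big)\sqrt{\log(2/\delta)}.\tag{4}$$

### 4.3 General linear distortions

A general linear distortion gives a $\Lambda$ that does not commute with $\Sigma$. The cost per bit is then governed by the best single direction. Let

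$$\kappa_\star:=\inf_{\|v\|=1}\kappa_0(v^\top\Sigma v,\ v^\top\Lambda v).$$

**Theorem 4 (Minimum distortion per bit).** *For arbitrary $\Sigma\succeq0$ and $\Lambda\succ0$, the bound (4) holds with $\Delta/(2\kappa_\star)$ in place of $\bar C(\Delta)$.*

*Suppose further that $\Sigma$ and $\Lambda$ are block diagonal, each repeating a fixed block of the same size. If $\Delta\to\infty$, $\Delta=o(D)$ and $\log L=o(\Delta)$, then*

$$K^\star(\Delta,L,\delta)\log2=(1+o(1))\frac\Delta{2\kappa_\star}.$$

### 4.4 Large dictionaries

Let $\Sigma=Q\mathbf I$, $\Lambda=N\mathbf I$ and $\Delta=DP$, with $P,Q,N>0$ fixed. We now ask how many cells are needed to reach Costa's rate $\frac12\log(1+P/N)$.

Here we use the success criterion that Costa's scheme meets, which is stricter than that of Section 2. After seeing the image, the embedder names one of the $L$ cells of its message, and success means that $Y$ falls in that cell. Let $\mathsf R(\rho)$ be the supremum of $\liminf K\log2/D$ over sequences of schemes with $\limsup(\log L)/D\le\rho$ and success probability tending to one. Put

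$$\rho_0:=\frac12\log\Big(1+\frac{PQ}{(P+N)^2}\Big).$$

**Theorem 5 (Rate and dictionary size).** *In this setting, the following hold.*

*(i) **Costa's dictionary exponent is optimal.** $\mathsf R(\rho)=\frac12\log(1+P/N)$ if and only if $\rho\ge\rho_0$.*

*(ii) **Exact trade-off for $Q\le N$.** If $Q\le N$ and $0<\rho<\rho_0$, then, with $Q'=Qe^{-2\rho}$ and $\sigma=\sqrt{Q-Q'}$,*

$$\mathsf R(\rho)=\max_{\substack{a\in[0,1],\ \gamma\ge0\\ \gamma^2+(1-a)^2Q'\le P}}\ \frac12\log\Big(1+\frac{(\sigma+\gamma)^2}{a^2Q'+N}\Big)-\rho.\tag{5}$$

## 5 Numerical Illustration

Table 1 evaluates the minimum squared error per nat for white images and noise. When the image dominates the noise, $\kappa_0\sim Q/\log(Q/N)$. With a convex decoder, the best embedder then gains only a logarithmic factor over additive embedding. The remaining gap to Costa's cost is due to the decoder.

**Table 1.** Minimum squared error per nat, in units of $2N$.

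| $Q/N$ | 0.5 | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Additive embedder | 1.5 | 2 | 11 | 101 | 1001 |
| Any embedder, convex decoder | 1.5 | 2 | 7.4 | 36.9 | 225 |
| Any embedder, any decoder | 1 | 1 | 1 | 1 | 1 |

## 6 Conclusion

For Gaussian images and noise with commuting, bounded covariances, we determined the capacity of watermarking with convex decision regions. Shrinking the image linearly and adding a dictionary entry is first-order optimal, and doing better requires exponentially many cells per message.

Two directions remain open. First, our results treat one known distortion. We do not determine the capacity under a family of distortions, or at general budgets when the covariances do not commute. Second, Theorem 5 does not give the full trade-off for $Q>N$, and it requires the named cell to be recovered. Removing that requirement would extend its dictionary bound to all piecewise linear decoders.

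# Supplementary Material

We use four published results.

- **Prékopa (1973).** If $R$ is convex and $Z$ is Gaussian, then $y\mapsto\mathbb P(y+Z\in R)$ is log-concave.
- **Reverse hypercontractivity (Borell 1982).** Let $Z'\sim\mathcal N(0,(1-\varepsilon)\Lambda)$ and $Z''\sim\mathcal N(0,\varepsilon\Lambda)$ be independent, with $0<\varepsilon<1$. For every Borel set $R$, $\mathbb E\log\mathbb P(Z'+Z''\in R\mid Z')\ge\varepsilon^{-1}\log\mathbb P(Z'+Z''\in R)$.
- **Talagrand (1996).** If $G'$ has the law of $G$ conditioned on an event of probability $\pi$, then some coupling satisfies $\mathbb E\|G-G'\|^2\le2\log(1/\pi)$.
- **Shannon (1957).** With $2^K$ independent random codewords and maximum likelihood decoding, the average error is at most $\mathbb P(\imath\le K\log2+t)+e^{-t}$ for every $t>0$, where $\imath$ is the information density.

## A Proof of Theorem 2

### A.1 Preliminaries

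Let $\mathcal C$ be the class of smooth, nonnegative convex functions whose derivatives of every positive order are bounded. It suffices to prove (3), and its variants below, for $\varphi\in\mathcal C$.

Indeed, the Lipschitz convex functions $\inf_z\{\varphi(z)+k\|y-z\|\}$ increase to $\varphi$ as $k\to\infty$. The right side of (3) is monotone in $\varphi$, and the left side converges by dominated convergence. Each of these Lipschitz functions is a uniform limit of its Gaussian mollifications, which lie in $\mathcal C$. Both sides of (3) are continuous under uniform limits.

By rescaling space, we may take $\kappa=1$. If $\varphi\in\mathcal C$, then $\psi\in\mathcal C$. To see this, put $\bar\varphi=\mathbb E\varphi(\cdot+Z)$. The minimizer in (2) is $u=(\mathrm{id}+\nabla\bar\varphi)^{-1}(x)$, which is smooth with bounded derivatives, and $\nabla\psi=\nabla\bar\varphi\circ u$.

The next lemma is the standard Föllmer construction (Borell 2000; Lehec 2013).

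**Lemma 1.** *Let $\varphi\in\mathcal C$, and let $M$ be a Brownian motion on $[0,T]$ with covariance $\eta t\,\mathbf I$. There are bounded processes $\xi_t$ and $H_t=H_t^\top$, adapted to $M$, such that $Y^*=M_T-\int_0^T\xi_t\,dt$ satisfies*

$$\xi_T=\nabla\varphi(Y^*),\qquad d\xi_t=H_t\,dM_t,\qquad-\eta\log\mathbb Ee^{-\varphi(M_T)/\eta}=\mathbb E\Big[\varphi(Y^*)+\frac12\int_0^T\|\xi_t\|^2dt\Big].$$

*Proof.* The function $f_t(y)=-\eta\log\mathbb Ee^{-\varphi(y+M_T-M_t)/\eta}$ has bounded spatial derivatives and solves

$$\partial_tf+\tfrac\eta2\operatorname{tr}\nabla^2f=\tfrac12\|\nabla f\|^2.$$

Solve $dY_t=dM_t-\nabla f_t(Y_t)\,dt$ with $Y_0=0$. Set $\xi_t=\nabla f_t(Y_t)$ and $H_t=\nabla^2f_t(Y_t)$. Itô's formula gives $d\xi_t=H_t\,dM_t$ and $df_t(Y_t)=\langle\xi_t,dM_t\rangle-\frac12\|\xi_t\|^2dt$. ∎

### A.2 The coupling

Throughout the supplement, $s=1-t$ denotes the time remaining in $[0,1]$. Write $F=-\log\mathbb Ee^{-\varphi(G)}$ and $\Psi(\Sigma,\Lambda)=\mathbb E\psi(X)$, allowing singular covariances. By Jensen's inequality, $\Psi$ is nondecreasing in each argument in the semidefinite order.

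**Lemma 2.** *Let $\varphi\in\mathcal C$ and $\Omega=\operatorname{diag}(\omega_i)$ with $\omega_i\in[0,1]$. Let $U_1(s),U_2(s)$ be bounded measurable matrix functions, and put*

$$\Sigma=\int_0^1U_1U_1^\top ds,\qquad\Lambda=\int_0^1U_2U_2^\top ds,\qquad h=U_1(s\Omega)^{1/2}+U_2(\mathbf I-s\Omega)^{1/2}.$$

*Then, for a bounded symmetric matrix process $H$,*

$$2\big(\Psi(\Sigma,\Lambda)-F\big)\ \ge\ \mathbb E\int_0^1\Big[s\operatorname{tr}\big((\mathbf I-\Omega)H_t^2\big)-2\operatorname{tr}\big((\mathbf I-h)H_t\big)\Big]dt.\tag{6}$$

*Proof.* Take independent standard Brownian motions $\beta,\beta'$, and set

$$X=\int_0^1U_1\,d\beta,\qquad Z=\int_0^1U_2\,d\beta',\qquad dB=(s\Omega)^{1/2}d\beta+(\mathbf I-s\Omega)^{1/2}d\beta'.$$

Then $X$ and $Z$ are independent with covariances $\Sigma$ and $\Lambda$, and $B$ is a standard Brownian motion. Apply Lemma 1 to $B$. This gives $F=\mathbb E\varphi(Y^*)+\mathcal E/2$, where

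$$\mathcal E:=\mathbb E\int_0^1\|\xi_t\|^2dt=\|\xi_0\|^2+\mathbb E\int_0^1s\operatorname{tr}H_t^2\,dt.$$

Let $X+\vartheta$ be the minimizer in (2) at $x=X$. Then $\vartheta$ is a function of $\beta$, and $\Psi=\mathbb E[\varphi(X+\vartheta+Z)+\frac12\|\vartheta\|^2]$. Since $\xi_1=\nabla\varphi(Y^*)$, convexity gives

$$\varphi(X+\vartheta+Z)\ge\varphi(Y^*)+\Big\langle\xi_1,\ X+Z-B_1+\vartheta+\int_0^1\xi_t\,dt\Big\rangle.$$

We take the expectation of the inner product in three parts.

First, $\xi$ is a martingale, so $\mathbb E\langle\xi_1,\int_0^1\xi_t\,dt\rangle=\mathcal E$.

Second, the Itô isometry gives $\mathbb E\langle\xi_1,X+Z-B_1\rangle=-\mathbb E\int_0^1\operatorname{tr}((\mathbf I-h)H_t)\,dt$.

Third, completing the square gives

$$\mathbb E\big[\langle\xi_1,\vartheta\rangle+\tfrac12\|\vartheta\|^2\big]\ge-\tfrac12\mathbb E\big\|\mathbb E[\xi_1\mid\beta]\big\|^2.$$

The process $\beta'$ remains a Brownian motion when the whole path of $\beta$ is added to the filtration at time zero. Hence the $d\beta'$ integral in $\xi_1=\xi_0+\int H\,dB$ has conditional mean zero given $\beta$. By Jensen's inequality,

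$$\mathbb E\big\|\mathbb E[\xi_1\mid\beta]\big\|^2\le\mathbb E\Big\|\xi_0+\int_0^1H_t(s\Omega)^{1/2}d\beta\Big\|^2=\|\xi_0\|^2+\mathbb E\int_0^1s\operatorname{tr}(\Omega H_t^2)\,dt.\tag{7}$$

Adding the three parts gives (6). ∎

### A.3 Choice of the coupling

Substituting $g=e^{2r}-1$ gives

$$2c(1;Q,N)=\max_{g\ge0}\Big\{\log(1+g)-Ng-\frac{Qg}{1+g}\Big\}.$$

Suppose first that $c_i:=c(1;Q_i,N_i)>0$ for every $i$. Fix a coordinate and omit its index. A maximizer $g$ is positive, so

$$N=\frac1{1+g}-\frac Q{(1+g)^2}.$$

Define

$$J:=\int_0^1\frac{s\,ds}{(1+gs)^2}=\frac{\log(1+g)-g/(1+g)}{g^2},\qquad\omega:=\frac Q{(1+g)^2J}.\tag{8}$$

Substituting for $N$ gives $2c=g^2J(1-\omega)$. Since $c>0$, we have $0\le\omega<1$.

In Lemma 2, take $U_1$ and $U_2$ diagonal with respective entries

$$\frac{(1+g)\sqrt{s\omega}}{1+gs}\qquad\text{and}\qquad\frac{\sqrt{1-s\omega}}{1+gs}.$$

Their squares integrate to $(1+g)^2\omega J=Q$ and $(1+g)^{-1}-\omega J=N$. The corresponding entry of $\mathbf I-h$ is $(1-\omega)gs/(1+gs)$. Since $(H^2)_{ii}\ge H_{ii}^2$, inequality (6) yields

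$$2(\Psi-F)\ge\sum_i(1-\omega_i)\int_0^1s\,\mathbb E\Big[H_{ii}^2-\frac{2g_iH_{ii}}{1+g_is}\Big]dt\ge-\sum_i(1-\omega_i)g_i^2J_i=-2\sum_ic_i.$$

This is (3).

Now suppose some $c_i=0$. The function $N\mapsto c(1;Q_i,N)$ is continuous, nonincreasing, and positive for small $N$. For each such $i$, we can therefore lower $N_i$ so that $c_i$ is positive and arbitrarily small. Lowering $N_i$ does not increase $\Psi$, so (3) follows in the limit.

For the stated quadratic, the left side of (3) is $\sum_ir_i$, and $\mathbb E\psi(X)=\sum_ie(r_i;Q_i,N_i)/(2\kappa)$. So equality holds. ∎

## B Proof of Theorem 3

Put $\ell=\log(2/\delta)$ and fix $\varepsilon\in(0,1)$. Split $Z=Z'+Z''$ as in reverse hypercontractivity. For a $\delta$-reachable convex set $R$, let

$$\varphi_R(y):=-\log\mathbb P(y+Z''\in R).$$

This function is nonnegative, finite because $R$ has positive volume, and convex by Prékopa's theorem. Reverse hypercontractivity gives

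$$\mathbb E\,\varphi_R(u+Z')\le\ell/\varepsilon\quad\text{whenever }\mathbb P(u+Z\in R)\ge\delta/2.\tag{9}$$

Let $u(\cdot)$ witness reachability. The set $E=\{x:\mathbb P(u(x)+Z\in R)\ge\delta/2\}$ satisfies $\mathbb P(X\in E)\ge\delta/2$. Writing $X=\Sigma^{1/2}G$, Talagrand's inequality gives a random point $X'\in E$ with $\mathbb E\|X-X'\|^2\le2Q_{\max}\ell$. Hence

$$\mathbb E\|u(X')-X\|^2\le\Delta':=\big(\sqrt\Delta+\sqrt{2Q_{\max}\ell}\big)^2.$$

Apply Theorem 2 to $\varphi_R$, with noise $Z'$ and parameter $\kappa'=(1-\varepsilon)\kappa$. Use $u(X')$ as a candidate in (2), and note that $c(\kappa';Q,(1-\varepsilon)N)\le c(\kappa;Q,N)$. We obtain

$$-\log\mathbb P(\sqrt{\kappa'}G+Z''\in R)\le\frac\ell\varepsilon+\frac{\Delta'}{2(1-\varepsilon)\kappa}+\sum_ic(\kappa;Q_i,N_i).$$

The probabilities on the left sum to at most one over disjoint sets, so the right side bounds $\log n$. Using $c\ge0$ and optimizing over $\kappa$,

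$$\log n\le\frac\ell\varepsilon+\frac{\Delta'}{\Delta}\cdot\frac{\bar C(\Delta)}{1-\varepsilon}.$$

Optimizing over $\varepsilon$ gives

$$\sqrt{\log n}\le\sqrt\ell+\sqrt{\bar C(\Delta)}+\sqrt{2Q_{\max}\ell\,\bar C(\Delta)/\Delta}.$$

Finally, $c(N_{\min};Q_i,N_i)=0$ for all $i$, so $\bar C(\Delta)\le\Delta/(2N_{\min})$. This proves (4). ∎

## C Proof of Theorem 1

**The duality gap is bounded.** Write $e_i=e(\cdot;Q_i,N_i)$. The objective defining $\bar C$ is convex in $1/(2\kappa)$ and diverges at both ends, so it has a minimizer $\kappa$. Let $r_i^-$ and $r_i^+$ be the smallest and largest maximizers in $c(\kappa;Q_i,N_i)$. The one-sided derivatives at the minimizer give

$$\sum_ie_i(r_i^-)\le\Delta\le\sum_ie_i(r_i^+).$$

Every maximizer $r$ satisfies $\kappa\le N_ie^{2r}+Q_ie^{-2r}$, with equality if $r>0$. Thus $\kappa\le e_i(r_i^-)+2b$, and averaging over $i$ gives $\kappa\le3b$. Some $r_i^+$ is positive, so $\kappa\ge1/b$. Every positive maximizer satisfies $e^{2r}\le3b^2$, so all the $e_i(r_i^\pm)$ are $O(1)$.

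Switching from $r_i^-$ to $r_i^+$ one coordinate at a time, we find maximizers $r_i$ with $\Delta-O(1)\le\sum_ie_i(r_i)\le\Delta$. Therefore

$$\sum_ir_i\le C(\Delta)\le\bar C(\Delta)=\sum_ir_i+\frac{\Delta-\sum_ie_i(r_i)}{2\kappa}\le\sum_ir_i+O(1).$$

Since $2r_i/b\le e_i(r_i)\le2\kappa r_i$, we also have $C(\Delta)\asymp\Delta$ for large $\Delta$.

**Upper bound.** If the success probability is at least $\delta$, then at least $2^K\delta/2$ messages succeed with probability at least $\delta/2$. Each of them owns a $\delta/(2L)$-reachable cell. Apply Theorem 3 to these cells and square both sides.

**Lower bound.** We may assume that $\Delta$ is large, since otherwise $K=0$ suffices. Use the scheme of Section 3 with the rates $r_i$ above, and average over the random dictionary.

Before truncation, the squared change is a sum of squares of independent centered Gaussians. Its mean is at most $\Delta-\zeta\sum_ip_i$, and its variance is at most $2\sum_ie_i(r_i)^2\lesssim\Delta$. Since $p_i\ge a_ie_i(r_i)$, we have $\sum_ip_i\gtrsim\Delta$. By Chebyshev's inequality, a choice $\zeta\asymp\Delta^{-1/2}$ makes the truncation probability at most $(1-\delta)/2$.

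Without truncation, $Y$ equals $w_m$ plus independent $\mathcal N(0,\operatorname{diag}(V_i))$ noise, and Algorithm 2 is maximum likelihood. The information density has mean at least $(1-\zeta)\sum_ir_i$, by concavity of the logarithm. Its variance is at most $\sum_ip_i/(p_i+V_i)\le2\sum_ir_i\lesssim\Delta$. Shannon's bound and Chebyshev's inequality give error at most $(1-\delta)/2$ with $K\log2=\sum_ir_i-O(\sqrt\Delta)$. Some fixed dictionary does at least as well as the average. ∎

**Proof of Remark 3.** Let the bit error rate be $\alpha\to0$, counting a rejection as $K$ errors. By Markov's inequality, at least a quarter of the messages are decoded to within Hamming distance $2\alpha K$ with probability at least $1/4$. Let $n_0=e^{o(K)}$ be the size of a Hamming ball of that radius. Each such message has a $1/(4Ln_0)$-reachable cell whose label lies in its ball, and each cell serves at most $n_0$ messages. So there are at least $2^K/(4n_0)$ such cells. Theorem 3 gives the claim. ∎

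## D Proof of Theorem 4

**Lemma 3.** *If $\kappa_\star\ge1$, then $F\le\Psi(\Sigma,\Lambda)$ for every $\varphi\in\mathcal C$.*

*Proof.* The hypothesis says that

$$\|v\|^2\log(1+g)\le\frac g{1+g}v^\top\Sigma v+g\,v^\top\Lambda v\quad\text{for all }v\text{ and all }g\ge0.\tag{10}$$

Let $\mathcal S$ be the set of pairs $(\Sigma',\Lambda')$ of symmetric matrices for which there exist $\Gamma\succeq0$ and bounded measurable $U_1,U_2$ with

$$\sqrt s\,U_1+\sqrt{1-s}\,U_2=\mathbf I,\qquad\Sigma'+\Gamma\succeq\int_0^1U_1U_1^\top ds,\qquad\Lambda'-\Gamma\succeq\int_0^1U_2U_2^\top ds.$$

This set is nonempty, convex and closed under adding positive semidefinite matrices. For a member with $\Sigma'\succeq0$,

$$\Psi(\Sigma',\Lambda')\ge\Psi(\Sigma'+\Gamma,\Lambda'-\Gamma)\ge\Psi\Big(\int U_1U_1^\top,\int U_2U_2^\top\Big)\ge F.$$

The first inequality holds because revealing part of the noise to the embedder can only lower its cost. The last is Lemma 2 with $\Omega=h=\mathbf I$.

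It now suffices to show that $(\Sigma,\Lambda)$ lies in the closure of $\mathcal S$. For then $(\Sigma+\lambda\mathbf I,\Lambda+\lambda\mathbf I)\in\mathcal S$ for all $\lambda>0$, and $\Psi$ is continuous because $\varphi$ is Lipschitz.

Suppose not. Then there are symmetric matrices $S_1,S_2$ with

$$\operatorname{tr}(S_1\Sigma+S_2\Lambda)<\inf_{\mathcal S}\operatorname{tr}(S_1\Sigma'+S_2\Lambda').\tag{11}$$

The set $\mathcal S$ is stable under adding $(\Gamma,0)$ or $(-\Gamma,\Gamma)$ for $\Gamma\succeq0$, so $0\preceq S_1\preceq S_2$. Its members satisfy $\Lambda'\succeq0$ and $\Sigma'+\Lambda'\succeq0$. Hence (11) survives adding a small multiple of $(\mathbf I,2\mathbf I)$ to $(S_1,S_2)$, and we may assume $0\prec S_1\prec S_2$.

Diagonalizing $S_1^{-1/2}S_2S_1^{-1/2}$, with eigenvalues $1+g_i>1$, gives a basis $v_i$ such that

$$S_1=\sum_i\frac{g_i}{1+g_i}v_iv_i^\top,\qquad S_2=\sum_ig_iv_iv_i^\top.$$

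Define

$$T(s):=\big(sS_1^{-1}+(1-s)S_2^{-1}\big)^{-1}=\sum_i\frac{g_i}{1+g_is}v_iv_i^\top.$$

Take $U_1=\sqrt s\,S_1^{-1}T$ and $U_2=\sqrt{1-s}\,S_2^{-1}T$. The pair $(\Sigma',\Lambda')=(\int U_1U_1^\top,\int U_2U_2^\top)$ lies in $\mathcal S$, and by (10),

$$\operatorname{tr}(S_1\Sigma'+S_2\Lambda')=\int_0^1\operatorname{tr}T\,ds=\sum_i\|v_i\|^2\log(1+g_i)\le\operatorname{tr}(S_1\Sigma+S_2\Lambda).$$

This contradicts (11). ∎

After rescaling, Lemma 3 says that (3) holds with no additive constant whenever $\kappa\le\kappa_\star$. Replacing $\Lambda$ by $(1-\varepsilon)\Lambda$ leaves $\kappa_\star$ at least $1-\varepsilon$ times its former value. The proof in Section B therefore applies with $\kappa=\kappa_\star\ge N_{\min}$ and with $c$ replaced by zero. This proves the first claim.

In the block case, the upper bound on $K^\star$ follows as in Section C. The function $\kappa_0$ is an infimum of linear functions, so it is homogeneous and superadditive. Hence $\kappa_\star$ equals its value for a single block.

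For the lower bound, fix a unit vector $v$ in one block. In every block, modify and read only the component along $v$. This gives a white problem of dimension proportional to $D$, with $Q=v^\top\Sigma v$ and $N=v^\top\Lambda v$. Since $\Delta=o(D)$, for every fixed $r>0$ it eventually satisfies $C(\Delta)\ge r\lfloor\Delta/e(r;Q,N)\rfloor$. Apply Theorem 1 and optimize over $r$ and $v$. ∎

## E Proof of Theorem 5

### E.1 An inequality that allows a choice of cell

For $\kappa,\theta>0$ and $\eta>1$, put $\tau=\kappa+\theta$ and

$$\chi(g):=\eta\log(1+\kappa g)-(\eta-1)\log(1+\tau g)-Ng,\qquad g\ge0.$$

**Lemma 4.** *Let $Z\sim\mathcal N(0,N\mathbf I)$ and suppose $\max\chi>0$. Every convex $\varphi:\mathbb R^D\to[0,\infty)$ satisfies*

$$-\log\mathbb Ee^{-\varphi(\sqrt\tau G)}\le-\eta\log\mathbb Ee^{-\psi(\sqrt{\eta\theta}\,G)/\eta}+\frac D2\max\chi.$$

*Proof.* As in Section A.1, take $\varphi\in\mathcal C$ and $\kappa=1$. Denote the left side by $F$ and the first term on the right by $\Psi$. Let $g>0$ maximize $\chi$, and let $J$ be as in (8). For $u\in[0,\theta]$, define

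$$w_u=\frac{\eta-1}{J(1+g(\tau-u))^2},\qquad p_u=\int_0^uw_{u'}du',\qquad p=p_\theta,\qquad\omega=\int_0^\theta(\tau-u)w_u\,du=p+\int_0^\theta p_u\,du.$$

We can write

$$\chi(g)=\log(1+g)-Ng-(\eta-1)\int_0^\theta\frac{g\,du}{1+g(\tau-u)}.$$

The equation $\chi'(g)=0$ then gives

$$N=\frac1{1+g}-pJ,\qquad\chi(g)=g^2J(1-\omega).\tag{12}$$

In particular $p\le\omega<1$.

Take three independent $\mathbb R^D$-valued objects: a standard Brownian motion $A$ on $[0,\theta]$, a standard Brownian motion $\beta$ on $[0,1]$, and a white noise $\mathcal W$ on $[0,1]\times[0,\theta]$. Define

$$dB_t=\int_{u=0}^\theta\sqrt{sw_u}\,\mathcal W(dt,du)+\sqrt{1-sp}\,d\beta_t,\qquad Z=\int_0^1\frac{\sqrt{1-sp}}{1+gs}\,d\beta_t,$$

$$A'_u=\sqrt{\frac{\eta-1}J}\int_{[0,1]\times[0,u]}\frac{\sqrt s}{1+gs}\,d\mathcal W.$$

Then $B$ is a standard Brownian motion independent of $A$, and $A+A'$ is a Brownian motion with variance rate $\eta$. By (12), $Z\sim\mathcal N(0,N\mathbf I)$. Let $\mathcal G_u$ be generated by $A$ on $[0,u]$ and $\mathcal W$ on $[0,1]\times[0,u]$. Note that $Z$ is independent of $\mathcal G_\theta$.

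Apply Lemma 1 to $\psi$ and $A+A'$. This gives a $\mathcal G_u$-adapted drift $b_u$ and, through (2), a $\mathcal G_\theta$-measurable $\vartheta$ with

$$\Psi=\mathbb E\Big[\varphi\Big(A_\theta+A'_\theta+\int_0^\theta b_u\,du+\vartheta+Z\Big)+\frac12\|\vartheta\|^2+\frac12\int_0^\theta\|b_u\|^2du\Big].$$

Next apply Lemma 1 to $\varphi$ and the Brownian motion on $[0,\tau]$ obtained by running $A$ and then $B$. Write $\mathcal H=\mathbb E\int_0^1s\operatorname{tr}H_{\theta+t}^2\,dt$. Then $F=\mathbb E\varphi(Y^*)+\mathcal E/2$, where

$$\mathcal E=\int_0^\theta\mathbb E\|\xi_u\|^2du+\mathbb E\|\xi_\theta\|^2+\mathcal H.$$

Use the tangent inequality at $Y^*$ and complete the squares in $\vartheta$ and $b_u$, as in Lemma 2. With $k_u:=\mathbb E\|\mathbb E[\xi_\tau\mid\mathcal G_u]\|^2$, we obtain

$$2(\Psi-F)\ge\mathcal E-k_\theta-\int_0^\theta k_u\,du+2\,\mathbb E\langle\xi_\tau,A'_\theta+Z-B_1\rangle.\tag{13}$$

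To bound $k_u$, let $B^u$ be the part of $B$ driven by $\mathcal W$ on $[0,1]\times[0,u]$. Its variance rate is $sp_u$. Decompose

$$\xi_\tau=\xi_u+\int_0^1H_{\theta+t}\,dB^u_t+(\xi_\theta-\xi_u)+\int_0^1H_{\theta+t}\,d(B-B^u)_t.$$

The last two terms are stochastic integrals against noise independent of $\mathcal G_u$, so they have conditional mean zero. As in (7), $k_u\le\mathbb E\|\xi_u\|^2+p_u\mathcal H$. Hence the first three terms on the right of (13) total at least $(1-\omega)\mathcal H$.

For the last term, note that $\sqrt{(\eta-1)/J}=(1+g(\tau-u))\sqrt{w_u}$. The covariance of $A'_\theta+Z$ with $dB_t$ is therefore $h\,\mathbf I\,dt$, where

$$h=\frac{s(p+g\omega)+1-sp}{1+gs}=1-\frac{(1-\omega)gs}{1+gs}.$$

Also, $\xi_\theta$ depends only on $A$, so it is uncorrelated with $A'_\theta+Z-B_1$. Thus

$$2(\Psi-F)\ge(1-\omega)\int_0^1s\,\mathbb E\operatorname{tr}\Big[H_{\theta+t}^2-\frac{2gH_{\theta+t}}{1+gs}\Big]dt\ge-D(1-\omega)g^2J=-D\chi(g).\qquad∎$$

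### E.2 An upper bound on the rate

Put $\tilde Q=\eta\theta$ and $\mathsf k=\frac12\big[Q/\tilde Q-1-\log(Q/\tilde Q)\big]$. We claim that if $\chi(g)\ge0$ for some $g>0$, then

$$\mathsf R(\rho)\le\frac P{2\kappa}+\frac12\max\chi+(\eta-1)\rho+\eta\mathsf k.\tag{14}$$

Consider a sequence of schemes with success probability tending to one. For a cell $R$ with label $m$, let $E_R$ be the set of images $x$ such that:

- the embedder names $R$ on input $(x,m)$;
- $\mathbb P(W(x,m)+Z\in R)\ge1/2$;
- $\big|\|x\|^2/D-Q\big|\le D^{-1/4}$.

Then $\sum_R\mathbb P(X\in E_R)\ge2^K(1-o(1))$. On the shell in the third condition, the density ratio of $\mathcal N(0,\tilde Q\mathbf I)$ to $\mathcal N(0,Q\mathbf I)$ is $e^{-D\mathsf k+o(D)}$. So the numbers $\pi_R:=\mathbb P(\tilde Q^{1/2}G\in E_R)$ satisfy

$$\sum_R\pi_R\ge2^Ke^{-D\mathsf k-o(D)}.$$

For each $R$ with $\pi_R>0$, apply Lemma 4 to the function $\varphi_R$ of Section B, with noise variance $(1-\varepsilon)N$. The corresponding function $\chi_\varepsilon(g)=\chi(g)+\varepsilon Ng$ has a positive maximum. As in (9), we have $\psi\le\varepsilon^{-1}\log2+DP/(2\kappa)$ on $E_R$. Hence

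$$\mathbb P(\sqrt\tau G+Z''\in R)\ge\pi_R^\eta\exp\Big(-\frac{\log2}\varepsilon-\frac{DP}{2\kappa}-\frac D2\max\chi_\varepsilon\Big).$$

The left sides sum to at most one. By convexity, $\sum_R\pi_R^\eta\ge(2^KL)^{1-\eta}(\sum_R\pi_R)^\eta$. Take logarithms, divide by $D$, let $D\to\infty$, and then let $\varepsilon\to0$. This proves (14).

### E.3 Achievability

We show that the right side of (5) is a lower bound on $\mathsf R(\rho)$ for all $Q$ and all $\rho>0$. This is Costa's construction with general parameters. By continuity, we may define $Q'$ and $\sigma$ from a number $\rho'$ slightly below $\rho$, and assume $\gamma^2+(1-a)^2Q'<P$.

For each message, draw $\lceil e^{D\rho}\rceil$ independent entries uniformly from the sphere of radius $\sqrt D$. An entry has cosine at least $z\in(0,1)$ with a fixed vector with probability $(1-z^2)^{D/2}e^{o(D)}$. So, with probability tending to one, some entry of the message has cosine at least $\sigma/\sqrt Q$ with $X$.

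Name the first such entry $w$. Its cosine converges in probability to $\sigma/\sqrt Q$. Thus $X=(\sigma+o(1))w+X_\perp$, where $X_\perp\perp w$ and $\|X_\perp\|^2/D\to Q'$. Embed

$$aX+(\gamma+(1-a)\sigma)w,$$

leaving $X$ unchanged if there is no such entry or the budget is exceeded. The squared change per coordinate tends to $\gamma^2+(1-a)^2Q'<P$.

Put $\mu=\sigma+\gamma$ and $V=a^2Q'+N$. The squared cosine between $Y$ and $w$ tends to $\mu^2/(\mu^2+V)$. Decode to the entry with the largest inner product with $Y$. Given $X$ and the named index, every other entry is independent of $Y$. It is uniform, or uniform conditioned on an event of probability tending to one. The union bound therefore gives vanishing error at every rate below $\frac12\log(1+\mu^2/V)-\rho$.

### E.4 Proof of (i)

At $\rho=\rho_0$, take $a=N/(P+N)$ and $\gamma^2=P-(1-a)^2Q'$. Substitution gives $1+\mu^2/V=(1+P/N)e^{2\rho_0}$. So Costa's rate is achievable for $\rho\ge\rho_0$.

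For the converse, take $\kappa=P+N$ and $\theta=Q/\eta$ in (14), so that $\mathsf k=0$. We have

$$\chi(g)=\log(1+\kappa g)-Ng-(\eta-1)\log\Big(1+\frac{\theta g}{1+\kappa g}\Big).$$

The first two terms have the unique maximizer $g_0=P/(\kappa N)$, with positive value $\log(\kappa/N)-P/\kappa$. The last logarithm is uniformly bounded, so the maximizers of $\chi$ tend to $g_0$ as $\eta\downarrow1$. At $g=g_0$ and $\eta=1$, that logarithm equals $2\rho_0$. Thus (14) gives

$$\mathsf R(\rho)\le\tfrac12\log(1+P/N)+(\eta-1)(\rho-\rho_0)+o(\eta-1).$$

This shows $\mathsf R(\rho)\le\frac12\log(1+P/N)$ for every $\rho$, with strict inequality when $\rho<\rho_0$. ∎

### E.5 Proof of (ii)

We find a feasible pair $(a,\gamma)$ at which the objective of (5) equals the bound (14). Keep the notation $\mu=\sigma+\gamma$ and $V=a^2Q'+N$.

**Choice of parameters.** Move along the ellipse $\gamma^2+(1-a)^2Q'=P$ from $(a,\gamma)=(1,\sqrt P)$, decreasing $a$ until $a=0$ or $\gamma=0$. The quantity $(1-a)V-a\gamma\mu$ starts negative and ends positive. So there are $a\in(0,1)$ and $\gamma>0$ on the ellipse with

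$$(1-a)V=a\gamma\mu.\tag{15}$$

Set

$$\tau=\mu^2+V,\qquad\kappa=\frac{\tau\gamma}\mu,\qquad\theta=\frac{\tau\sigma}\mu,\qquad g=\frac{\mu^2}{V\tau},\qquad\eta=\frac{(1-a)Q'}{\gamma\sigma}.$$

Then $\tau=\kappa+\theta$, and (15) gives

$$1+\kappa g=\frac1a,\qquad1+\tau g=\frac\tau V,\qquad\tilde Q=\frac{aQ'\tau}V,\qquad\eta(V-\kappa a)=a^2Q',\qquad\theta=\sigma^2+\frac{Q'}\eta.\tag{16}$$

**We have $\eta>1$.** Suppose instead that $\alpha Q'\le\gamma\sigma$, where $\alpha=1-a$. Then (15) gives $\alpha(a^2Q'+N)\ge a(\alpha Q'+\gamma^2)$. This rearranges to $\alpha N\ge aP$, that is, $\alpha\ge P/(P+N)$. Also,

$$\alpha^2Q'^2\le\gamma^2\sigma^2=(P-\alpha^2Q')(Q-Q'),$$

which rearranges to $Q/Q'\ge1+\alpha^2Q/P$. Together these give $\rho\ge\rho_0$, a contradiction.

**The point $g$ maximizes $\chi$.** By (16), $\chi'(g)=\eta\kappa a-(\eta-1)V-N=0$.

To determine the sign of $\chi(g)$, rescale so that $\kappa=1$. The identities (12) hold at every positive stationary point. With $z=pJ$, they give $N=a-z$, and hence $z=(\eta-1)(V-a)$. By (16), $z=a^2Q'(1-1/\eta)$ and $Q=\theta+z/a^2$. The assumption $Q\le N$ now gives

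$$z\le\frac{a^2(a-\theta)}{1+a^2}.$$

The weight $w_u$ decreases as $\tau-u$ increases through $[1,1+\theta]$, so $\omega\le p(1+\theta/2)$. Therefore

$$\omega J\le\frac{a^2(a-\theta)(1+\theta/2)}{1+a^2}\le\frac{a^3}{1+a^2}\le\frac{a^2}2\le J.$$

By (12), $\chi(g)\ge0=\chi(0)$.

Return to the original scale. The ratio $(1+\kappa g')/(1+\tau g')$ is strictly decreasing in $g'$, so $\chi''$ changes sign at most once, from positive to negative. A positive stationary point in the convex part would have negative value. Hence $g$ lies in the concave part and maximizes $\chi$ there. On the convex part the maximum is at an endpoint, so $g$ is a global maximizer.

**Evaluation of the bound.** By (16),

$$\log(Q/\tilde Q)=2\rho+\log(1+\kappa g)-\log(1+\tau g).$$

Twice the right side of (14) is therefore

$$\log(1+\tau g)-2\rho+\Big[\frac P\kappa+\frac Q\theta-\eta-Ng\Big].$$

Substitute $P=\gamma^2+(1-a)^2Q'$ and $Q=\sigma^2+Q'$, and use

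$$\frac{\gamma^2}\kappa+\frac{\sigma^2}\theta=gV,\qquad\frac{(1-a)^2Q'}\kappa=ga(1-a)Q',\qquad\eta-\frac{Q'}\theta=gaQ'.$$

The bracket equals $g(V-a^2Q'-N)=0$. Hence $\mathsf R(\rho)\le\frac12\log(1+\mu^2/V)-\rho$, which matches the lower bound of Section E.3. ∎
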